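# INTEGRAL MULTIFLOWS IN RINGS FROM MULTICUTS ON A LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Bentz, Costa, Létocart and Roupin that a maximum integral multiflow in a directed or undirected ring can be found in polynomial time. An optimal flow is written down explicitly from the values of minimum multicuts in the unrolled ring. The proof uses one recurrence and the pigeonhole principle. It needs no linear programming, total unimodularity, flow algorithm or binary search.

**Keywords.** Integral multiflow, multicut, ring networks, min-max formula.

## 1. Introduction

Consider a ring with $n$ edges, that is, a cycle which is either undirected or directed clockwise. We speak of edges in both cases. Each edge $i$ has a positive integral capacity $u_i$, and we are given $K\ge 1$ pairs $\{s_k,t_k\}$ of distinct vertices. A *route* is the edge set of a path from some $s_k$ to $t_k$. A pair has one route in a directed ring and two in an undirected ring. All we shall use is that a route is a nonempty set of fewer than $n$ consecutive edges.

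A *multiflow* assigns an amount $f_p\ge 0$ to each route $p$ so that the *load* of every edge is within its capacity:

$$\sum_{p\ni i} f_p\le u_i\qquad (i=1,\dots,n).$$

Its *value* is $\sum_p f_p$. The problem IMFP asks for an integral multiflow of largest value. The problem MCP asks for a *multicut*, a set of edges meeting every route, of least total capacity. Both problems are $\mathcal{NP}$-hard in undirected trees [6]. In rings their optima can differ: on a triangle with capacities 5, whose routes are the three pairs of edges, they are 7 and 10 [4].

Bentz, Costa, Létocart and Roupin [4] proved that IMFP is polynomial in rings, building on [2, 3]. They first discard every route containing another, so that the rows of the constraint matrix have circular ones. They then guess the value by binary search, complement some rows to obtain a totally unimodular matrix, and call an algorithm for network matrices.

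Once the circular-ones form is reached, the older methods of cyclic staffing can also be used. Bartholdi, Orlin and Ratliff [3] pass to prefix sums of the variables, and then either solve a series of network problems or round an optimal solution of the linear relaxation. Rounding gives the shortest earlier argument we know, but it leaves the optimization to a polynomial algorithm for linear programming. Karp and Orlin [11] use parametric shortest paths instead, and Hartmann and Orlin [8] use minimum ratio cycles. Related polyhedral results appear in [5, 7]. For the variant where each route carries at most one unit, Adamy, Ambühl, Sai Anand and Erlebach [1] test a guessed value by repeated greedy rounds.

Our proof needs neither the passage to a circular-ones matrix nor a solver for the resulting program. It shows that the textbook recurrence for multicuts on a line, which already solves MCP, solves IMFP as well. One formula gives the optimal value and a second gives the flow, which is integral by construction. Two underlying ideas are borrowed: describing a solution by its prefix sums, from [3], and deleting the stretch between two repeated positions, as in Karp's work on cycle means [10]. Our contribution is to apply them directly to multicuts, which makes the other steps unnecessary.

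Section 2 unrolls the ring. Section 3 solves both problems, recovers the bound of [4] on the integrality gap, and gives a faster implementation. Section 4 treats the reduced uniform rings of [4]. The proof of the main theorem consists of Section 2 and the proof of Theorem 1. Running times count arithmetic operations, including integer division.

## 2. Unrolling the ring

Let $L<n$ be the number of edges of a shortest route. Number the edges clockwise so that this route is $\{1,\dots,L\}$. Unroll the ring into a line whose edges are the integers, with $u_{i+n}=u_i$. Each route becomes a family of integer intervals $I+qn$, $q\in\mathbb Z$, called its *lifts*.

For integers $a,b$, an *$(a,b)$-cut* is a set of integers meeting every lift contained in $(a,b)=\{i: a<i<b\}$. Let $d(a,b)$ be the least capacity of such a cut; it is $0$ if $(a,b)$ contains no lift. Clearly $d(a,b)$ is nondecreasing in $b$, and $d(a+n,b+n)=d(a,b)$. A lift avoiding an edge $i$ lies on one side of it, so for all integers $a,i,b$,

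$$d(a,b)\le d(a,i)+u_i+d(i,b).\tag{1}$$

Among the lifts contained in $(-\infty,j)$, let $P_j$ be the one that starts furthest to the right, taking the shortest in case of a tie. Then $P_{j+n}=P_j+n$. If $i\in P_j$, no lift is contained in $(i,j)$, so (1) gives

$$d(a,j)\le d(a,i)+u_i\qquad\text{for all } i\in P_j.\tag{2}$$

The first lemma is the usual recurrence for hitting intervals on a line (see, for instance, [9]).

**Lemma 1.** *If $P_j\subseteq(a,j)$, then $d(a,j)=\min_{i\in P_j}\,(d(a,i)+u_i)$. Otherwise $d(a,j)=0$.*

*Proof.* In the first case a minimum $(a,j)$-cut contains some $i\in P_j$, and its part to the left of $i$ is an $(a,i)$-cut. So (2) is an equality for this $i$. In the second case $(a,j)$ contains no lift, by the choice of $P_j$. □

The last edge of $P_j$ is at least $j-n$, since otherwise $P_j+n$ would have been preferred. Hence, after recording the shortest route ending at each edge, one scan of the edges $1-n,\dots,n-1$ finds $P_1,\dots,P_n$. This takes $O(K+n)$ time. Lemma 1 then gives $d(a,a+1),\dots,d(a,a+m)$ in $O(mn)$ time.

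The second lemma turns a function obeying (2) into a flow, provided that it gains the same amount on every turn of the ring.

**Lemma 2.** *Let $x:\mathbb Z\to\mathbb Z$ and $F$ satisfy, for all $j$ and all $i\in P_j$,*

$$x(j-1)\le x(j),\qquad x(j)\le x(i)+u_i,\qquad x(j+n)=x(j)+F.\tag{3}$$

*Sending $x(j)-x(j-1)$ units along the route of $P_j$, for $j=1,\dots,n$, gives an integral multiflow of value $F$.*

*Proof.* The amounts $g_j=x(j)-x(j-1)$ are nonnegative integers with $g_1+\dots+g_n=F$. Since $g_{j+n}=g_j$ and $P_{j+n}=P_j+n$, the load of edge $i$ is the sum of $g_j$ over the finitely many $j\in\mathbb Z$ with $i\in P_j$. All these $j$ exceed $i$. If there are any, let $w$ be the largest. The load is then at most $g_{i+1}+\dots+g_w=x(w)-x(i)\le u_i$. □

## 3. Explicit solutions for general rings

We begin with MCP, for which the argument is that of [4].

**Proposition 1.** *The minimum capacity of a multicut in a ring is $\min_{1\le a\le L}\,(u_a+d(a,a+n))$.*

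*Proof.* A multicut contains an edge $a$ of the route $\{1,\dots,L\}$. The routes avoiding $a$ are exactly those with a lift in $(a,a+n)$, and this interval represents every other edge once. □

For IMFP we go $r$ times around the ring instead of once, and divide by $r$. Put $D(v)=d(0,v)$ and $M=(L+1)n$, and define

$$F=\min_{1\le a,\,r\le L}\left\lfloor\frac{u_a+d(a,a+rn)}{r}\right\rfloor,\tag{4}$$

$$x(j)=\min\{\,D(j+qn)-qF\;:\;q\in\mathbb Z,\ -n<j+qn<M\,\}.\tag{5}$$

**Theorem 1.** *In a directed or undirected ring, sending $x(j)-x(j-1)$ units along the route of $P_j$, for $j=1,\dots,n$, gives a maximum integral multiflow, and its value is $F$. In particular, IMFP is solvable in strongly polynomial time in rings.*

*Proof.* *Step 1: upper bound.* Take any multiflow, of value $\varphi$, and give each lift the flow of its route. The lifts through an integer $i$ then carry at most $u_i$. Every route has exactly $r$ lifts whose last edge is in $[a,a+rn)$, so together these lifts carry $r\varphi$. Each of them contains $a$ or is contained in $(a,a+rn)$. They are therefore all met by $a$ together with a minimum $(a,a+rn)$-cut, and

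$$r\varphi\le u_a+d(a,a+rn).\tag{6}$$

If $\varphi$ is an integer, it follows that $\varphi\le F$.

*Step 2: shortening a long cut.* We claim that

$$\text{for every } v\ge M \text{ there is } r\in\{1,\dots,L\}\text{ with } D(v)\ge D(v-rn)+rF.\tag{7}$$

A minimum $(0,v)$-cut contains an edge from each of the $L+1$ lifts $\{1,\dots,L\}+qn$, $0\le q\le L$. The residues of these edges modulo $n$ lie in $\{1,\dots,L\}$. So two of them are of the form $b$ and $b+rn$, with $1\le r\le L$. Splitting the cut at these two edges, and then using periodicity, (1) and (4), we get

$$\begin{aligned}
D(v)&\ge d(0,b)+u_b+d(b,b+rn)+u_b+d(b+rn,v)\\
&=\big[d(0,b)+u_b+d(b,v-rn)\big]+\big[u_b+d(b,b+rn)\big]\\
&\ge D(v-rn)+rF.
\end{aligned}$$

*Step 3: the flow.* Consider the terms $D(j+qn)-qF$ for all $q\in\mathbb Z$. By (7), a term with argument $v=j+qn\ge M$ is no smaller than a term with argument $v-rn>0$. A term with argument $v\le -n$ is no smaller than the term with argument $v+n$, because $D$ vanishes at both and $F\ge0$. The restriction in (5) can therefore be dropped:

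$$x(j)=\min_{q\in\mathbb Z}\,\big(D(j+qn)-qF\big).$$

Shifting $q$ by one gives $x(j+n)=x(j)+F$. For each fixed $q$, the function $j\mapsto D(j+qn)-qF$ satisfies the two inequalities of (3), by monotonicity and (2). Hence so does the minimum $x$. Lemma 2 gives an integral multiflow of value $F$, which is optimal by Step 1.

Finally, (4) and (5) only require $d(a,b)$ for $0\le a\le L$ and $b<M$. Lemma 1 supplies these values in $O(K+n^4)$ time, and all numbers computed are integers of absolute value $O(n^2\max_i u_i)$. □

On the triangle of Section 1 we have $L=2$ and $F=\min(10,\lfloor 15/2\rfloor)=7$. The values $D(0),\dots,D(8)$ are $0,0,0,5,5,10,10,15,15$. Thus $x(0),\dots,x(3)$ are $-4,-2,0,3$, and the three routes receive $2$, $2$ and $3$ units.

The bound of [4] on the integrality gap comes with the proof.

**Corollary 1.** *In a ring, the maximum value of an integral multiflow is the integer part of the maximum value of a fractional multiflow.*

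*Proof.* Inequality (6) holds for fractional multiflows, and gives $\varphi<F+1$. □

Polynomiality needs nothing further, but the computation can be made faster with a formula modelled on Karp's [10]. A quadratic bound for related cyclic staffing problems was obtained in [8].

**Proposition 2.** *In a ring whose shortest route has $L$ edges, MCP and IMFP are solvable in $O(K+nL)$ time.*

*Proof.* The lift $P_{j+1}$ either equals $P_j$, or ends at $j$ and starts later than $P_j$. So Lemma 1 takes minima over a window whose two ends move to the right. As usual for sliding minima, keep the candidates $i$ in a double-ended queue, and discard one when it leaves the window or when a later candidate is at least as good. Each enters and leaves once, so $d(a,a+1),\dots,d(a,a+m)$ are found in $O(m)$ time. Proposition 1, with backtracking to recover the cut, now solves MCP within the stated bound.

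For IMFP, compute only $D$, up to $M+2n$, and put

$$F'=\min_{M\le v<M+2n}\ \max_{1\le r\le L}\left\lfloor\frac{D(v)-D(v-rn)}{r}\right\rfloor .$$

By (7), $F'\ge F$. We show by induction on $v$ that (7) also holds with $F'$ in place of $F$. For $M\le v<M+2n$ this follows from the definition. For larger $v$ we have $P_v\subseteq(v-2n,v)\subseteq(M,v)$. Lemma 1, the induction hypothesis and (2) then give some $i\in P_v$ and $r\in\{1,\dots,L\}$ with

$$D(v)=D(i)+u_i\ge D(i-rn)+u_i+rF'\ge D(v-rn)+rF'.$$

Step 3 now produces an integral multiflow of value $F'$, so $F'=F$. Computing $D$, $F'$ and $x(0),\dots,x(n)$ takes $O(nL)$ time once the $P_j$ are known. □

## 4. The uniform case

In the reduced uniform rings of [4], all capacities equal $U$ and the routes are exactly the $n$ sets of $L$ consecutive edges. The results of [4] for this case follow from Lemma 2 by rounding a linear function.

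**Proposition 3** ([4])**.** *In a reduced uniform ring, the optima of MCP and IMFP are $\lceil n/L\rceil U$ and $\lfloor nU/L\rfloor$, and optimal solutions can be found in $O(n)$ time.*

*Proof.* An edge meets $L$ of the $n$ routes, so a multicut has at least $\lceil n/L\rceil$ edges. The edges $1,1+L,1+2L,\dots$ not exceeding $n$ form a multicut of this size.

A unit of flow uses $L$ edges, so an integral multiflow has value at most $F=\lfloor nU/L\rfloor$. Take $x(j)=\lfloor jF/n\rfloor$. For $i\in P_j=\{j-L,\dots,j-1\}$ we have $x(j)-x(i)\le\lceil LF/n\rceil\le U$. The other two conditions of (3) are immediate, so Lemma 2 applies. □

## 5. Concluding remarks

Formula (4) explains the gap between the two problems. The multicut optimum is the least cost of cutting one turn of the ring. The multiflow optimum is the least cost per turn, rounded down, when the cut may take up to $L$ turns to close up. Such a cut certifies the optimality of the flow, by (6). Similar rounded ratios of a circuit's weight to its winding number occur in the polyhedral theory of circular matrices; see [5].

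Our proof is written for routes in a ring. The matrix methods of [3, 4] also apply to other integer programs with circular ones, which we have not considered here.
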